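# An Elementary Proof of the Convergence Rate of Guided Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** I give a short, self-contained proof of the convergence rate of Guided Trans-Lasso, Theorem 3 of Qu's *Guided Transfer Learning for High-Dimensional Linear Regression*. The only concentration tools are scalar Chernoff bounds. The design is checked in finitely many directions, a variance identity extends the check to all directions, and one deterministic inequality handles both steps of the algorithm. The resulting bound is sharper than the original. The printed theorem leaves some boundedness conditions unstated. I make them explicit and show that it is false without such conditions.

**Keywords** Transfer Learning; Weighted Lasso; Restricted Strong Convexity; Maurey's Empirical Method

## 1 Introduction

A regression with few observations can borrow strength from a larger, related one. Li et al. (2022) made this precise for sparse linear models with Oracle Trans-Lasso, which fits a preliminary Lasso and then corrects its bias on the target sample. Qu's Guided Trans-Lasso places adaptive weights (Zou, 2006) in both steps; He et al. (2024) study a related weighted method. Qu's main theorem bounds the prediction and estimation errors by a constant multiple of

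$$
\frac{s\log p}{n_0+n_1}+\frac{s\log p}{n_0}\wedge\lambda_{n_0}\|w\|_\infty C_\Sigma h\wedge\bar w^2C_\Sigma^2h^2, \tag{1}
$$

in the notation of Section 2.

The existing proof imports its first-step bound from Li et al. (2022) and splits the second step into cases. Both steps rest on the restricted strong convexity (RSC) theorem of Raskutti et al. (2010), which is proved through Gordon's comparison inequality, Gaussian concentration and peeling. RSC remains the key input in recent transfer analyses such as Fu & Yang (2026).

Other routes to RSC also begin with a uniform estimate over a continuum of directions. Liaw et al. (2017) use generic chaining. Closest to this paper, Oliveira (2013, Lemma 5.1) and Lecué & Mendelson (2017, Lemma 2.7) use Maurey's sampling argument (Pisier, 1981) to pass from sparse vectors to all vectors. They control the sparse vectors by a PAC-Bayesian bound and a VC bound, respectively. For Gaussian designs, a net argument as in Baraniuk et al. (2008) would also serve.

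That uniform estimate can be skipped. Maurey's sampler takes only finitely many values, so a union bound over those values is enough. Both the sampler and the count of its values are classical. Using them directly costs only a larger constant, which does not affect (1).

The paper makes three contributions. First, it proves the rate from scratch, RSC included, without comparison inequalities, nets, peeling or cone conditions. Second, it removes the factors $C_\Sigma$ and $\bar w$. Third, it shows that upper bounds on the weights, absent from the printed theorem, are necessary. Qu's selection results and minimax lower bound are separate statements and are not treated here.

Section 2 sets out the model and the algorithm, Section 3 states the results, and Section 4 concludes. Appendices A.1 and A.2 contain the whole proof of the rate, and Appendix A.3 concerns its conditions.

## 2 Methodology

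### 2.1. Model

The target ($k=0$) and the source ($k=1$) are independent samples from

$$
y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)},\qquad X^{(k)}\in\mathbb R^{n_k\times p},\quad p>n_0\vee n_1 .
$$

With $\delta\equiv\beta^{(0)}-\beta^{(1)}$ and $1\le s\le p$, the parameter space is

$$
\Theta_1(s,h)=\{(\beta^{(0)},\delta):\|\beta^{(0)}\|_0\le s,\ \|\delta\|_1\le h\}.
$$

Write $\eta_k\equiv\sqrt{\log p/n_k}$, and $\|x\|_n^2\equiv\|x\|_2^2/n$ for $x\in\mathbb R^n$. The $j$-th column of $X$ is $X_j$. For fixed constants $M,C_0$, assume:

*(C1)* The rows of $X^{(k)}$ are i.i.d. $N(0,\Sigma^{(k)})$. The noises are i.i.d. and independent of the design, with $\mathbb E\exp(t\epsilon_i^{(k)})\le\exp(C_0t^2)$ for all $t$. Also $1/M\le\mathbb E[(y_i^{(1)})^2]\le M$.

*(C2)* The eigenvalues of $\Sigma^{(0)}$ and $\Sigma^{(1)}$ lie in $[1/M,M]$.

*(C3)* $\log p\le Mn_0$.

### 2.2. Guided Trans-Lasso

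Initial estimators supply the weights $a_j=|\tilde\beta^{(1)}_j|^{-\gamma_1}$ and $w_j=|\tilde\delta_j|^{-\gamma_0}$. Infinite weights are allowed, with $\infty\cdot0=0$.

**Algorithm 1** (Qu). Compute

$$
\hat\beta^{(1)}\in\arg\min_t\Big\{\tfrac12\|y^{(1)}-X^{(1)}t\|_{n_1}^2+\lambda_{n_1}\sum_ja_j|t_j|\Big\},
$$

$$
\hat\delta\in\arg\min_t\Big\{\tfrac12\|y^{(0)}-X^{(0)}(\hat\beta^{(1)}+t)\|_{n_0}^2+\lambda_{n_0}\sum_jw_j|t_j|\Big\},
$$

and return $\hat\beta^{(0)}=\hat\beta^{(1)}+\hat\delta$.

The tunings are $\lambda_{n_1}=c_1\sqrt{\mathbb E[(y_i^{(1)})^2]}\,\eta_1$ and $\lambda_{n_0}=c_0\eta_0$, for sufficiently large constants $c_0,c_1$. For a fixed $\kappa>1$, assume:

*(C4)* All weights exceed $1/\kappa$, and $a_j\le M$ whenever $\beta_j^{(1)}\ne0$. The first step, including its weights, is independent of the target sample.

The guidance $w$ may depend on all the data. If the inequalities on the weights hold only on some event, add the probability of its complement to the failure probabilities below. The remaining quantities in (1) are

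$$
C_\Sigma=1+\max_j\|e_j^\top(\Sigma^{(1)}-\Sigma^{(0)})(\Sigma^{(1)})^{-1}\|_1,\qquad
\bar w=\frac{\|w\|_\infty}{w_*-1/\kappa},
$$

where $w_*\equiv\min_jw_j$. Both are at least 1. Constants in $\lesssim$ depend only on the constants in the hypotheses and tunings.

## 3 Non-Asymptotic Analysis

### 3.1. Rate of Convergence

Define

$$
r\equiv\Big(\lambda_{n_0}\sum_jw_j|\delta_j|\Big)\wedge\|\delta\|_1^2,\qquad R\equiv\frac{s\log p}{n_0+n_1}+r .
$$

**Theorem 1** *(convergence rate for arbitrary guidance)* Assume *(C1)–(C4)*, $n_0\lesssim n_1$ and $s\eta_1^2+h\eta_0=o(1)$. For large samples, at every point of $\Theta_1(s,h)$, with probability at least $1-7/p$,

$$
\|X^{(0)}(\hat\beta^{(0)}-\beta^{(0)})\|_{n_0}^2\lesssim R,\qquad
\|\hat\beta^{(0)}-\beta^{(0)}\|_2^2\lesssim R+(R/w_*)^2 .
$$

No upper bound on $w$ is needed here. One enters only to compare these bounds with (1).

**Corollary 1** *(Qu's Theorem 3)* Assume *(C1)–(C4)*, $n_0\lesssim n_1$, $C_\Sigma h\lesssim s\eta_0$ and $s\eta_1^2+C_\Sigma h\eta_0=o(1)$. Suppose that $w_j\le M$ whenever $\delta_j\neq0$. Then, uniformly over $\Theta_1(s,h)$, with probability at least $1-\exp(-\frac12\log p)$,

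$$
\begin{aligned}
&\|X^{(0)}(\hat\beta^{(0)}-\beta^{(0)})\|_{n_0}^2\vee\|\hat\beta^{(0)}-\beta^{(0)}\|_2^2\lesssim R\\
&\qquad\lesssim\frac{s\log p}{n_0+n_1}+\frac{s\log p}{n_0}\wedge\lambda_{n_0}\|w\|_\infty h\wedge h^2 .
\end{aligned}
$$

The last expression is at most (1).

### 3.2. Role of the Conditions

The tunings, the scaling conditions and the requirement $w_*>1/\kappa$ are Qu's. Condition *(C1)* is Qu's (A1) and (A5), with the second moment treated as a constant, as in the original proof.

That proof also uses *(C3)* when it reports a failure probability $e^{-cn_0}$ as $e^{-c\log p}$. It invokes the independence in *(C4)*, and it takes its first-step bound from the unweighted Lasso, in effect setting $a_j=1$. Some lower normalization of $a$ is needed for "large $c_1$" to have meaning, since only the products $\lambda_{n_1}a_j$ enter the algorithm.

Neither the upper bounds on the weights nor *(C3)* can be dropped.

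**Proposition 1** *(necessity)* Let $\Sigma^{(0)}=\Sigma^{(1)}=I$, with standard normal noise, $n_0=o(n_1)$ and $\log p=o(n_1)$. Take any deterministic finite weights exceeding $1/\kappa$. In each case below, there are $s,h$ satisfying the scaling conditions of Corollary 1 for which the bound (1) does not hold over $\Theta_1(s,h)$ with probability $1-p^{-c}$, whatever the constants:

(i) $\log p=o(n_0)$ and $\|w\|_\infty\to\infty$;

(ii) $\log p=o(n_0)$ and $\|a\|_\infty\to\infty$;

(iii) $n_0=o(\log p)$ and all weights equal 1.

In case (i), it is the term $s\log p/n_0$ that fails. Theorem 1 still gives the other two terms of the minimum for prediction, and for estimation whenever $R\lesssim1$. The term $\bar w^2C_\Sigma^2h^2$ is always valid for estimation, because $R/w_*\lesssim s\eta_1^2+\bar wh$.

Finally, Qu's (A2) bounds the eigenvalues of $\Sigma^{(k)}$ only on the support of $\beta^{(k)}$, although the original proof uses the whole spectrum. Imposed throughout $\Theta_1(s,h)$ with $h>0$, it constrains all of $\Sigma^{(1)}$, since $\beta^{(1)}$ can have full support. It constrains only the $s\times s$ principal submatrices of $\Sigma^{(0)}$. This weaker reading also suffices.

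**Corollary 2** Corollary 1 remains true when *(C2)* is required only of $\Sigma^{(1)}$ and of the $s\times s$ principal submatrices of $\Sigma^{(0)}$.

## 4 Conclusion

The rate of Guided Trans-Lasso follows from scalar tail bounds, a variance identity and the defining inequality of the weighted Lasso. The proof also shows where the guidance matters. Large weights on coordinates shared by the two models cost nothing, while unbounded weights on coordinates where they differ can destroy the rate.

## REFERENCE

[1] Baraniuk, R., M. Davenport, R. DeVore, and M. Wakin (2008). A Simple Proof of the Restricted Isometry Property for Random Matrices. *Constructive Approximation*, 28(3), 253-263.

[2] Bühlmann, P., and S. van de Geer (2011). *Statistics for High-Dimensional Data*. Springer.

[3] Fu, R., and Y. Yang (2026). High-Dimensional Transfer Learning with Unaligned Ordinal Responses. arXiv:2611.20411.

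[4] He, Z., Y. Sun, J. Liu, and R. Li (2024). AdaTrans: Feature-wise and Sample-wise Adaptive Transfer Learning for High-Dimensional Regression. arXiv:2403.13565.

[5] Lecué, G., and S. Mendelson (2017). Sparse Recovery Under Weak Moment Assumptions. *Journal of the European Mathematical Society*, 19(3), 881-904. Numbering as in arXiv:1401.2188.

[6] Li, S., T. T. Cai, and H. Li (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society: Series B*, 84(1), 149-173.

[7] Liaw, C., A. Mehrabian, Y. Plan, and R. Vershynin (2017). A Simple Tool for Bounding the Deviation of Random Matrices on Geometric Sets. *Geometric Aspects of Functional Analysis*, Springer. arXiv:1603.00897.

[8] Oliveira, R. I. (2013). The Lower Tail of Random Quadratic Forms, with Applications to Ordinary Least Squares and Restricted Eigenvalue Properties. arXiv:1312.2903.

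[9] Pisier, G. (1981). Remarques sur un Résultat Non Publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, École Polytechnique, Exposé 5.

[10] Qu, X. Guided Transfer Learning for High-Dimensional Linear Regression. Manuscript, Xiamen University.

[11] Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted Eigenvalue Properties for Correlated Gaussian Designs. *Journal of Machine Learning Research*, 11, 2241-2259.

[12] Zou, H. (2006). The Adaptive Lasso and Its Oracle Properties. *Journal of the American Statistical Association*, 101(476), 1418-1429.

## APPENDIX

## A Technical Proofs

### A.1. Curvature from Finitely Many Directions

Let $\mathcal Z_m$ be the set of averages of $m$ vectors from $\{\pm e_1,\dots,\pm e_p\}$, with repetitions allowed. It has at most $(2p)^m$ elements and contains every $e_j$. The first lemma is Maurey's argument, as used in [5, 8], with the hypothesis imposed only on $\mathcal Z_m$.

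**Lemma 1** If two matrices satisfy $\|Az\|_2\le\|Bz\|_2$ for all $z\in\mathcal Z_m$, then for all $v\in\mathbb R^p$,

$$
\|Av\|_2^2\le\|Bv\|_2^2+\frac{\|v\|_1^2}{m}\max_j\|Be_j\|_2^2 .
$$

*Proof.* By homogeneity, assume $\|v\|_1=1$. Let $\xi$ equal $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$, and let $Z\in\mathcal Z_m$ be the average of $m$ independent copies of $\xi$. Since $\mathbb EZ=v$,

$$
\|Av\|_2^2\le\mathbb E\|AZ\|_2^2\le\mathbb E\|BZ\|_2^2=\|Bv\|_2^2+\frac{\mathbb E\|B\xi\|_2^2-\|Bv\|_2^2}{m}.\qquad\square
$$

Chernoff's bound says that $\mathbb P(\chi_n^2\ge tn)$ for $t>1$, and $\mathbb P(\chi_n^2\le tn)$ for $0<t<1$, are at most $(te^{1-t})^{n/2}$. Since $te^{1-t}$ tends to zero at both $0$ and $\infty$, there is $D=D(M)$ such that, whenever $\log p\le Mn$,

$$
\mathbb P\big(\chi_n^2/n\notin[1/D,D]\big)\le e^{-(2+3M)n}\le e^{-2n}p^{-3}. \tag{2}
$$

**Lemma 2** Let $X\in\mathbb R^{n\times p}$ and $\epsilon$ be as in *(C1)*, with $\max_j\Sigma_{jj}\le M$ and $\log p\le Mn$. Put $\eta=\sqrt{\log p/n}$ and $K=\sqrt{8C_0DM}$. With probability at least $1-3/p$,

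$$
\max_j\|X_j\|_n^2\le DM,\qquad \|X^\top\epsilon\|_\infty/n\le K\eta, \tag{3}
$$

$$
v^\top\Sigma v\le D\|Xv\|_n^2+D^2M\eta^2\|v\|_1^2\quad\text{for all }v\in\mathbb R^p. \tag{4}
$$

*Proof.* Take $m=\lceil n/\log p\rceil$, so that $|\mathcal Z_m|\le p^{2m}\le p^2e^{2n}$. For fixed $z$, the variable $\|Xz\|_2^2$ is distributed as $(z^\top\Sigma z)\chi_n^2$. By (2) and a union bound, with probability at least $1-1/p$,

$$
D^{-1}z^\top\Sigma z\le\|Xz\|_n^2\le Dz^\top\Sigma z\quad\text{for all }z\in\mathcal Z_m .
$$

Taking $z=e_j$ bounds the columns. Lemma 1 with $A=\Sigma^{1/2}$ and $B=\sqrt{D/n}\,X$ then gives (4). Given such an $X$, the sub-Gaussian Chernoff bound yields

$$
\mathbb P\big(|X_j^\top\epsilon|/n>K\eta\mid X\big)\le2\exp\Big(-\frac{nK^2\eta^2}{4C_0DM}\Big)=2p^{-2}.
$$

Summing over $j$ completes (3). $\square$

### A.2. Rate of Convergence

The next lemma is a form of the standard basic inequality for the Lasso (Bühlmann & van de Geer, 2011, Chapter 6).

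**Lemma 3** Let $y=X\theta+\epsilon$, and let $\hat\theta$ minimize $\frac12\|y-Xt\|_n^2+\sum_j\mu_j|t_j|$, where $\mu_*\equiv\min_j\mu_j\ge2\|X^\top\epsilon\|_\infty/n$. For any $b$ with finite penalty, $v\equiv\hat\theta-b$ satisfies

$$
\|Xv\|_n^2+2\mu_*\|v\|_1\le4\|X(\theta-b)\|_n^2+8\sum_j\mu_j\big(|b_j|\wedge|v_j|\big).
$$

*Proof.* Comparing the objective at $\hat\theta$ and at $b$ gives

$$
\tfrac12\|Xv\|_n^2\le\tfrac1n\langle X(\theta-b),Xv\rangle+\tfrac1n\langle X^\top\epsilon,v\rangle+\sum_j\mu_j\big(|b_j|-|b_j+v_j|\big).
$$

The first term is at most $\|X(\theta-b)\|_n^2+\frac14\|Xv\|_n^2$. The second is at most $\frac12\mu_*\|v\|_1$. Since $|b_j+v_j|\ge|b_j|+|v_j|-2(|b_j|\wedge|v_j|)$, the third is at most $2\sum_j\mu_j(|b_j|\wedge|v_j|)-\mu_*\|v\|_1$. Rearrange and multiply by 4. $\square$

**Proof of Theorem 1.** Decreasing $h$ preserves the hypotheses, so take $h=\|\delta\|_1$. Since $n_0\lesssim n_1$ and $w_*>1/\kappa$,

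$$
R\gtrsim s\eta_1^2+\eta_0h\wedge h^2. \tag{5}
$$

Let $u\equiv\hat\beta^{(1)}-\beta^{(1)}$. It is independent of $X^{(0)}$, so by (2), with probability at least $1-1/p$,

$$
\|X^{(0)}u\|_{n_0}^2\le Du^\top\Sigma^{(0)}u. \tag{6}
$$

Lemma 2 applies to the target by *(C3)*, and to the source because $\eta_1\to0$. Work on the event, of probability at least $1-7/p$, where (6) holds and both samples satisfy (3) and (4). If $c_0\ge2K\kappa$ and $c_1\ge2K\kappa\sqrt M$, then Lemma 3 applies to both steps.

*Source step.* Put $T\equiv\|X^{(1)}u\|_{n_1}^2+\eta_1\|u\|_1$. By (4) and *(C2)*, $\|u\|_2\lesssim\sqrt T+T$. Outside the at most $s$ coordinates supporting $\beta^{(0)}$, we have $|\beta_j^{(1)}|=|\delta_j|$. Hence Lemma 3 with $b=\theta=\beta^{(1)}$ gives

$$
T\lesssim\eta_1\sum_j|\beta_j^{(1)}|\wedge|u_j|\le\eta_1\big(\sqrt s\,\|u\|_2+h\big)\lesssim\sqrt s\,\eta_1\big(\sqrt T+T\big)+\eta_1h .
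$$

Since $\sqrt s\,\eta_1\to0$, the term in $T$ is absorbed on the left, and $T\lesssim s\eta_1^2+\eta_1h=o(1)$. Now $\eta_1h\lesssim\eta_0h$ and $\eta_1h\le\eta_1^2+h^2$, so (5) gives

$$
\|u\|_2^2\lesssim T\lesssim s\eta_1^2+\eta_1h\lesssim R. \tag{7}
$$

*Target step.* The response is $y^{(0)}-X^{(0)}\hat\beta^{(1)}=X^{(0)}\theta+\epsilon^{(0)}$, with $\theta=\delta-u$. By the definition of $r$, one of $b=\delta$ and $b=0$ satisfies

$$
\lambda_{n_0}\sum_jw_j|b_j|+\|\delta-b\|_1^2=r .
$$

For this $b$, put $d\equiv\theta-b=(\delta-b)-u$ and $v\equiv\hat\delta-b$. The column bound in (3), together with (6), *(C2)* and (7), gives

$$
\|d\|_2^2+\|X^{(0)}d\|_{n_0}^2\lesssim\|\delta-b\|_1^2+\|u\|_2^2\lesssim R. \tag{8}
$$

Lemma 3, followed by (4) and *(C2)*, now yields

$$
\|X^{(0)}v\|_{n_0}^2+w_*\eta_0\|v\|_1\lesssim R,\qquad\|v\|_2^2\lesssim R+(R/w_*)^2. \tag{9}
$$

Since $\hat\beta^{(0)}-\beta^{(0)}=v-d$, the theorem follows from (8) and (9). $\square$

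**Proof of Corollary 1.** As $C_\Sigma\ge1$, Theorem 1 applies. By definition, $r\le\lambda_{n_0}\|w\|_\infty h\wedge h^2$. The bound on $w$ gives $r\lesssim\eta_0h$. Therefore $r\lesssim s\eta_0^2$ and $R=o(1)$, so $(R/w_*)^2\lesssim R$. Finally, $7/p\le p^{-1/2}$ for $p\ge49$. $\square$

### A.3. Role of the Conditions

**Proof of Corollary 2.** Lemma 2 requires only a bound on the diagonal of $\Sigma^{(0)}$. Its spectrum is used only in (8) and (9). Vectors in $\mathcal Z_s$ are $s$-sparse, so Lemma 1 with $m=s$, applied in each direction, gives

$$
x^\top\Sigma^{(0)}x\lesssim\|x\|_2^2+\|x\|_1^2/s,\qquad\|x\|_2^2\lesssim x^\top\Sigma^{(0)}x+\|x\|_1^2/s .
$$

Using these inequalities adds $\|u\|_1^2/s$ to (8) and $\|v\|_1^2/s$ to the second bound in (9). By (7), $\|u\|_1\lesssim s\eta_1+h$. As $h\lesssim s\eta_0$ and $s\ge1$, (5) shows that the first addition is $O(R)$. The first bound in (9) gives $\|v\|_1\lesssim R/\eta_0$. As $R\lesssim s\eta_0^2$, the second addition is also $O(R)$. $\square$

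**Proof of Proposition 1.** Here $C_\Sigma=1$. Take $c_0,c_1\ge8\kappa$, so that in either step all penalties satisfy $\mu_i>8\eta$.

Consider a step with response $y=tX_j+\epsilon$, where $0\le t\le1\wedge(\mu_j/4)$ and $n\to\infty$. With probability tending to one, $\|y\|_n$, $\|\epsilon\|_n$ and $\|X_j\|_n^2$ are at most 2. For $i\ne j$, the column $X_i$ is independent of $y$. Gaussian tail bounds and a union bound therefore give, with probability tending to one,

$$
|X_i^\top y|/n\le4\eta<\mu_i\quad(i\ne j),\qquad|X_j^\top y|/n\le2t+4\eta<\mu_j .
$$

On this event, zero is the unique minimizer of that step.

(i) Let $w_j=\|w\|_\infty$, $s=\lfloor w_j\wedge\eta_0^{-1}\rfloor\to\infty$ and $h=s\eta_0$. The scaling conditions hold because $s\eta_0^2\le\eta_0\to0$. Take $\beta^{(1)}=0$ and $\beta^{(0)}=he_j$. Both steps return zero with probability tending to one. The squared error is then $s^2\eta_0^2$, whereas (1) is at most $2s\eta_0^2$.

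(ii) Let $a_j=\|a\|_\infty$, $s=1$ and $h=0$. Take $\beta^{(0)}=\beta^{(1)}=te_j$ with $t=\eta_0\wedge a_j\eta_1$. Again both steps return zero with probability tending to one. The squared error is $t^2\gg\eta_1^2$, whereas (1) is at most $\eta_1^2$.

(iii) Take $s=1$, $h=0$ and $\beta^{(0)}=\beta^{(1)}=0$, so that (1) tends to zero. The event $\min_i|\epsilon_i^{(0)}|\ge2c_0$ has probability $e^{-O(n_0)}=p^{-o(1)}$. Given this event, with probability tending to one,

$$
\hat\beta^{(1)}=0,\qquad\max_j|X_j^{(0)\top}\epsilon^{(0)}|/n_0\ge2c_0\eta_0,\qquad\max_j\|X_j^{(0)}\|_{n_0}\le3\eta_0 .
$$

The second claim holds because the maximum of $p$ independent standard normals exceeds $\sqrt{\log p}$ with probability tending to one. The third follows from $\mathbb P(\chi^2_{n_0}>9\log p)\le2^{n_0/2}p^{-9/4}$.

Optimality of $\hat\delta$ requires $|X_j^{(0)\top}(\epsilon^{(0)}-X^{(0)}\hat\delta)|/n_0\le c_0\eta_0$ for every $j$. By Cauchy–Schwarz, $\|X^{(0)}\hat\delta\|_{n_0}\ge c_0/3$. The bound (1) thus fails with probability at least $p^{-o(1)}$. $\square$
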